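# Stability Under Preemption Overhead Is Undecidable with Two Incommensurate Arrival Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramakrishna, Peng, and Scully recently gave an explicit stability condition for a single server that uses static preemptive priority and pays overhead to pause and resume jobs. Their arrivals are Poisson. We show that no computable stability criterion exists for renewal arrivals.

We keep their policy and overhead model, with periodic arrivals and deterministic sizes and overheads. We construct one queue, with parameters in $\mathbb Z[\sqrt2]$ and two distinct periods, in which only the first arrival time of one class varies. It is undecidable whether this queue, started empty, stays bounded. For integer parameters the same question is PSPACE-complete, even with two periods and a fixed number of classes. Both lower bounds use the convention that a job is not preempted at the instant it starts or finishes.

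A single periodic class already causes hardness. If the top class is periodic and all others are Poisson, it is NP-hard to distinguish a queue whose mean backlog grows linearly from one that is empty at least half the time on average.

## 1 Introduction

Stability is usually the easiest property of a single-server queue to determine. If the server is work-conserving, one compares the load with 1, whatever the policy and arrival pattern [7]. Preemption overhead breaks this argument, because the amount of work now depends on what the server is doing when jobs arrive.

Ramakrishna, Peng, and Scully [12] recover an explicit condition for static preemptive priority in the M/G/1. In their model, a preempted job incurs a nonpreemptible *pause* when it leaves the server and a nonpreemptible *resume* when it returns. The queue is stable if an *effective load* $\rho$, a sum with one term per class, is below 1. They note that their framework covers some other arrival processes, such as batch-Poisson ones, and they propose it as the start of a general theory. A natural next case is renewal arrivals. The simplest renewal process is periodic, like a timer interrupt.

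We show that *with periodic arrivals and parameters in $\mathbb Z[\sqrt2]$, stability from an empty start is undecidable*. The queue has one server, static priorities, infinite buffers, positive job sizes, and no feedback. Without overhead, its load would be below $1/4$.

### 1.1 Challenges and New Techniques

Undecidability proofs for queues typically store counters in queue lengths [2, 3]. One priority server makes this difficult, because it cannot reach a queue without first emptying every better one.

We store the computation in a single *overhead chain* [12], the sequence of pauses and failed resumes suffered by one low-priority job. Under Poisson arrivals the number of links in a chain is geometric. Under periodic arrivals the chain has memory, namely the phase at which the current link begins. That phase determines which higher-priority job the next timer interrupts, and the interrupted job's pause shifts the phase by an amount of our choosing.

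The coarse part of the phase holds the state of a finite control. Its fractional part, that of $b\sqrt2$, holds a counter $b$. One counter is not enough for universal computation, so we add an arrival stream whose period is an integer plus $\sqrt2$. Its $i$th arrival can fall exactly between two jobs only if $b=i$, which makes $i-b$ a second counter. We call the resulting model of computation a *tick machine*.

We must also ensure that once the machine halts, no later preemption accidentally starts a new computation.

### 1.2 Contributions and Outline

In this paper, we:

- Define tick machines and show how to program them (Section 3).
- Build a queue that runs a given tick machine and is stable exactly when the run halts (Section 4).
- Prove that for periodic queues started empty, stability is undecidable over $\mathbb Z[\sqrt2]$ and PSPACE-complete over the integers (Section 5).
- Prove NP-hardness of detecting instability when only the top class is periodic and the others are Poisson (Section 6).

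The results of Section 5 rely on exactly simultaneous events. The result of Section 6 does not.

### 1.3 Prior Work

**1.3.1 Queues with Preemption Overhead.** Our model is that of [12], except for the arrivals. Ni and Tripathi [11] give a stability condition for a multilevel policy with age-dependent overhead, also under Poisson arrivals. Asmussen and Glynn [1] study stability of preempt-repeat LIFO queues.

For periodic real-time tasks, Goossens and Masson [4] give simulation intervals for uniprocessor schedules with preemption delays. Deciding whether periodic tasks meet *deadlines* is hard even without overhead [6]. Our question has no deadlines and is trivial without overhead.

**1.3.2 Undecidability of Stability.** Gamarnik [2] proves undecidability for a single station under "generalized priority" policies, which may idle. The closest result to ours is by Gamarnik and Katz [3]. They treat static priorities, deterministic arrivals, and a given initial state, but use a network of servers, finite buffers, and zero service times. They observe that with one server their problem reduces to computing the load. We know of no earlier hardness result for stability in the model of [12].

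We borrow the encoding of registers as prime exponents from Minsky [10]. The idea of storing a counter as a multiple of an irrational number modulo 1 appears in Miller's work on timed automata [9].

## 2 System Model

One server handles classes $1,\dots,n$. Smaller indices have priority, and each class is served in arrival order. Class $k$ has size distribution $S_k$, pause distribution $C_k$, and resume distribution $D_k$. Sizes are positive, and overheads may be zero. The system starts empty, and $Q(t)$ is the number of jobs present at time $t$.

### 2.1 Preemption Overhead

The server follows Algorithm 1 of [12].

- If a better-priority job arrives while a class $k$ job is in service, a class $k$ pause begins. The paused job keeps its progress.
- When a job or pause ends, or a job arrives to an empty system, the server selects the best-priority job. It begins a resume if that job has been paused, and serves it otherwise.
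- A resume *fails* if a better-priority job arrives during it. A failed resume is followed by another pause, and a successful one by service.

Overheads cannot be interrupted.

Poisson arrivals never coincide with other events, but periodic ones can. At any instant we process job completions first, then arrivals, and then the server's next decision. Thus an arrival that falls exactly between two jobs preempts neither. An arrival at the last instant of a resume of positive length makes it fail.

### 2.2 Periodic Arrivals and Stability

A class is *periodic* if its jobs arrive at times $\varphi_k+Np_k$ for $N=0,1,\dots$. The *offset* $\varphi_k\ge0$ may exceed the *period* $p_k$. In a *periodic queue*, every class is periodic and has deterministic size $s_k$, pause $c_k$, and resume $d_k$. As in [3], such a queue is *stable* if $\sup_t Q(t)<\infty$. Numerical inputs are written in binary.

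### 2.3 Types of Load

Let $\lambda_k$ be the class $k$ arrival rate, and let $\lambda_{<k}=\sum_{j<k}\lambda_j$. The *original load* is $\sum_k\lambda_k\mathbb E[S_k]$. The effective load computed in [12, Section 4] is

$$
\rho=\sum_{k=1}^n\lambda_k\mathbb E[S_k]\left(1+\frac{\lambda_{<k}\,\mathbb E[C_k+D_k]}{\mathbb E[e^{-\lambda_{<k}D_k}]}\right). \tag{1}
$$

We use $\rho$ only for comparison. If $\rho<1$, then by [12] the queue would be stable with Poisson arrivals of the same rates.

## 3 Computing with One Counter and a Clock

Fix a *modulus* $K$, which is either $\infty$ or a positive integer coprime to 10. For integers, $x\equiv x'$ means congruence modulo $K$, or equality if $K=\infty$.

**Definition 3.1.** A *tick machine* has states $1,\dots,\bar q$ and a table. For each state $q$ and bits $z,h$, the table contains either *halt* or a pair $(q',\delta)$ with $\delta\in\mathbb Z$.

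A configuration $(q,b,i)$ consists of a state, an integer *counter* $b$, and an integer *clock* $i$. On input $i_0$ the machine starts in $(1,i_0,i_0)$. In each step it reads $z=\mathbf 1\{b\not\equiv0\}$ and a bit $h$. It then halts or moves to $(q',b+\delta,i+1)$, as the table dictates. A run is *admissible* if:

- **(H1)** $h=0$ in every step with $b\equiv i$.
- **(H2)** If ten consecutive steps all have $b\not\equiv i$, then one of them has $h=1$.

A machine *recognizes* a language through a map $x\mapsto(K,i_0)$ if every admissible run halts when $x$ is in the language, and no admissible run halts otherwise.

**Lemma 3.2.**

(a) Some tick machine recognizes an undecidable language through a computable map with $K=\infty$.

(b) Some tick machine recognizes a PSPACE-complete language through a polynomial-time map with $K$ finite.

*Proof.* We first show that tick machines can run two-counter programs of the following kind. The counters $(U,V)$ start at $(m,0)$. Each instruction reads whether $U\equiv0$ and whether $V\equiv0$. It then halts or adds an integer vector $(\alpha,\beta)$ with $\alpha+\beta\ge1$. We may assume $\alpha+\beta=1$, by splitting an instruction into $(\alpha,1-\alpha)$ followed by copies of $(0,1)$.

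Take $i_0=10m$ and spend ten steps on each instruction. At the start of an instruction we maintain $b=10U$ and $i=10(U+V)$. The first nine steps use $\delta=1$, so $i-b=10V$ in all ten. Because 10 is invertible modulo any finite $K$, the first $z$ reveals whether $U\equiv0$. By (H1) and (H2), all ten bits $h$ vanish exactly when $V\equiv0$. The tenth step can therefore halt or use $\delta=10\alpha-9$, which restores the invariant.

Both programs below keep a number $m$ in one counter, the *source*, and zero in the other, the *target*. For $u<v$, a *$(u,v)$-pass* repeatedly subtracts $u$ from the source and adds $v$ to the target, until the source reads zero. The counters then exchange roles.

(a) There is a fixed two-register program, using increments, decrements, and zero tests, for which halting from $(r,0)$ is undecidable given $r$ [10, Chapter 14]. Represent its registers $(r_1,r_2)$ by any number $m=2^{r_1}3^{r_2}5^j$. Passes of types $(1,2)$ and $(1,3)$ increment the registers. Types $(2,5)$ and $(3,5)$ decrement nonzero registers. A $(1,5)$-pass preserves both registers, and counting its instructions modulo 6 reveals which of them are zero.

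(b) True quantified Boolean formulas form a PSPACE-complete language that is decidable in deterministic linear space [13]. Write the configuration of a fixed such decider, with end markers, around a circular tape of $\ell=O(|x|)$ cells, where $\ell\ge2$. A fixed finite control whose head only moves forward can perform one step of the decider per revolution. It remembers the last two symbols read and writes each updated symbol one cell late. Let it halt on acceptance and run forever otherwise.

Choose a multiple $R$ of 10 such that the alphabet fits in $\{1,\dots,R-2\}$, and let $K=R^\ell-1$. Store the tape as the base-$R$ digits of $m$, with the head on the units digit. Then $R<m<K$.

A $(1,R)$-pass takes exactly $m$ instructions, so counting them modulo $R$ reveals the scanned digit $g$. The pass replaces $m$ by $Rm\bmod K$. This rotates the digits by one place, which advances the head and makes $g$ the coefficient of $R$.

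To overwrite $g$ by $g'$, replace the first $R$ instructions of the next pass by a single instruction. It adds $R(g'-g)-R$ to the source and $R^2$ to the target. These amounts sum to at least $2R$, so the instruction is allowed. The pass now acts on the updated tape, and the number of its remaining instructions modulo $R$ is the newly scanned digit. ∎

## 4 Running a Tick Machine on an Overhead Chain

Fix a tick machine, a modulus $K$, an input $i_0$, and an integer $M\ge1$. We define a periodic queue (Section 4.1), show that one overhead chain performs an admissible run (Section 4.2), and show that the queue recovers permanently if the run halts (Section 4.3).

### 4.1 The Classes

Let $\omega=\sqrt2$ if $K=\infty$, and let $\omega=1/K$ otherwise. Let $\mathbb G=\mathbb Z+\omega\mathbb Z$. For integers $x$,

$$
x\omega\in\mathbb Z\iff x\equiv0,\qquad\text{and}\qquad \tfrac12\notin\mathbb G. \tag{2}
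$$

For $y\in\mathbb G$, let $\langle y\rangle\in(-\frac12,\frac12)$ be $y$ minus the nearest integer. Define the integers

$$
X=18(\bar q+1),\quad B=X+150,\quad P=10B^2,\quad F=P/5,\quad c=P-F-B-3X-3.
$$

The table lists the classes from best to worst priority. Each *cell* is a separate class. We shift the origin so that the queue starts empty at time $-8$. The index $N$ ranges over $0,1,\dots$, except in the first row.

| Classes | Size | Pause | Resume | Arrival times |
|---|---|---|---|---|
| guard | 1 | 0 | 0 | $NP$, for $N\ge1$ |
| branch probe | 1 | 0 | 0 | $NP+c+X+\frac32$ |
| branch cells $j=X,X-1,\dots,1$ | 1 | $o_j$ | 0 | $NP+X$ |
| zero probe | 1 | 0 | 0 | $NP+c+2X+B+2$ |
| $X$ zero cells | 1 | 3 | 0 | $NP+X$ |
| tick | 6 | 0 | 0 | $19+\langle i_0\omega\rangle+N(\frac{21}{10}P+\omega)$ |
| $F$ clock cells | 1 | 6 | 0 | $NP+X$ |
| victim | 30 | $c$ | $X$ | $NMP-\frac{29}4$ |

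The guard, probe, and cell jobs with index $N$ are the *round $N$ jobs*. We number the ticks $i_0,i_0+1,\dots$, so tick $i$ arrives at a time in $i\omega+\mathbb Z$.

The pauses $o_j$ encode the machine's table. An *observation* is a number $e\in\{0,\dots,5\}$. If $e\le1$, which will mean that no tick was served, the *successor* of $(q,e)$ is $(q',\delta)=(q,0)$. Otherwise the successor is the table entry for state $q$ and bits $z=e\bmod2$ and $h=\mathbf 1\{e\ge4\}$.

Each integer $j$ satisfies $|j-18q-3e|\le1$ for at most one pair $(q,e)$. If such a pair exists and has successor $(q',\delta)$, set

$$
o_j=B+18q'-j+\langle\delta\omega\rangle\in(0,2B).
$$

In all other cases, including when the successor is *halt*, set $o_j=0$.

### 4.2 Links of the Overhead Chain

**Definition 4.1.** The queue is *at position $y$ in round $N$* if a victim pause ends at time $NP+y+c$, and at that time:

- all jobs of earlier rounds are complete, and no round $N$ job has started;
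- any tick present is unstarted and arrived after $NP-3B$.

The position *encodes* $(q,e,b)$ if $|y-18q-3e|<1$ and $y\in b\omega+\mathbb Z$.

**Observation 4.2.** At most one tick arrives in $[NP-3B,(N+1)P]$, because ticks are more than $2P$ apart.

**Lemma 4.3.** Suppose the position in round $N$ encodes $(q,e,b)$, and $(q,e)$ has successor $(q',\delta)$. Let $b'=b+\delta$ and $z=\mathbf 1\{b'\not\equiv0\}$. Before the next victim resume, let $a$ ticks be served and let $h$ clock cells be preempted. Then $h\le a\le1$, and:

(a) The resume fails, and the position in round $N+1$ encodes $(q',\,z+2a+2h,\,b')$.

(b) If tick $i$ is served and $b'\equiv i$, then $h=0$.

(c) If tick $i$ arrives in $NP+(P-F,P-X)$ and $b'\not\equiv i$, then $a=h=1$.

*Proof.* Measure time from $NP$, and let $y$ be the position.

*Branch cells.* The guard finishes at $y+c+1$. If uninterrupted, branch cell $j$ would occupy

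$$
(y+c+1+X-j,\ \ y+c+2+X-j).
$$

The branch probe arrives in this interval exactly when $|y-j|<\frac12$. By (2), exactly one such $j$ exists. It satisfies $|j-18q-3e|\le1$. Counting its pause and the probe's own service, the branch cells finish at

$$
y+c+X+2+o_j=c+X+B+2+w,\qquad\text{where } w=18q'+(y-j)+\langle\delta\omega\rangle.
$$

Here $|w-18q'|<1$ and $w\in b'\omega+\mathbb Z$.

*Zero cells.* The zero probe arrives $X-w\in(0,X)$ time units after the zero cells start. It preempts one of them exactly when $w\notin\mathbb Z$, which by (2) means $z=1$. The zero cells therefore finish at

$$
c+2X+B+3+w+3z=P-F-X+w+3z. \tag{3}
$$

Ticks have had no effect so far, because they have worse priority than all these jobs.

*Clock cells.* A tick that arrives no later than the end of the clock cells is served before the victim. By Observation 4.2 there is at most one. If it is present at time (3), it preempts nothing. Otherwise the clock cells start at time (3), and until the tick arrives their boundaries are consecutive points of $b'\omega+\mathbb Z$. If tick $i$ arrives during the clock cells, it thus preempts one exactly when $b'\not\equiv i$. This proves (b). Because $0<w+3z<X$, the uninterrupted clock cells cover $(P-F,P-X)$, which proves (c).

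*The resume.* Put $y'=w+3(z+2a+2h)$, so that $0<y'<X$. The victim's resume starts at $P-X+y'$ and ends at $P+y'$. The guard arrives at time $P$, so the resume fails, and a pause follows that ends at $P+y'+c$. Any tick present then arrived after the resume started. This proves (a). ∎

### 4.3 Recovery After Halting

**Lemma 4.4.** Suppose the position in round $N_0\ge1$ encodes $(q,e,b)$, and the successor of $(q,e)$ is *halt*. Then the queue is stable and empties infinitely often.

*Proof.* Let the *window* $I_N$ be $[NP-3B,NP]$. Call it *quiet* if no tick arrives in it. By Observation 4.2, at least one of any two consecutive windows is quiet. The only non-victim arrivals in a window are at most one tick and the guard at its right endpoint.

We show by induction that every round $N\ge N_0$ has one of two types.

- *Paused:* the queue is at a position $y\in[-B,X]$. Moreover, $y\le0$ if $N>N_0$, and $y\ge0$ if $I_N$ is quiet.
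- *Free:* at time $NP$, all jobs of earlier rounds are complete and no victim is present.

Round $N_0$ is paused. Assume the claim up to round $N$, and let $v_N$ be the number of victims present at time $NP$.

*Step 1: the round's own jobs.* Suppose round $N$ is paused. The branch probe causes no branch-cell overhead. In round $N_0$ it meets a cell with $o_j=0$. In later rounds $y\le0$, so the branch cells finish before it arrives.

Both probes arrive before the cells run out, because $F>2B+2$. The two probes and the possible tick each cause at most one pause, of length at most 6, and the tick's service takes 6. The victim's resume therefore occupies

$$
\bigl[(N+1)P+y'-X,\ (N+1)P+y'\bigr],\qquad\text{where } y-B\le y'\le y-B+24\le-126.
$$

This interval lies inside $I_{N+1}$.

If instead round $N$ is free, its jobs finish before $I_{N+1}$, and no victim is present before $(N+1)P-\frac{29}4$.

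*Step 2: counting victims.* Always $v_{N+1}\le v_N+1$. If $I_{N+1}$ is quiet, any resume succeeds, and there is time to finish three victims by $(N+1)P-36$. Hence

$$
v_{N+1}\le(v_N-3)^++1\qquad\text{if } I_{N+1}\text{ is quiet}, \tag{4}
$$

and the queue empties in that window if $v_N\le3$.

If the server idles during $[NP,(N+1)P]$, then $v_{N+1}\le1$. After that, as long as the induction holds, the count never exceeds 2. Indeed, it can rise to 2 only in a window containing a tick, and the next window is then quiet.

*Step 3: no victim completes in the last 6 time units of $I_{N+1}$ at the same instant as a non-victim arrival.* Consider a victim completion in that interval. No victim pause has begun earlier in the window, since such a pause would outlast the window.

Suppose the server has not idled since the first arrival at $-\frac{29}4$. When a victim completes, no other job is partly served. The elapsed time is thus a sum of whole sizes and overheads, so the completion time lies in $-\frac{29}4+\mathbb G$. Non-victim arrivals lie in $\mathbb G+\frac12\mathbb Z$. These sets are disjoint, since otherwise doubling would give $\frac12\in\mathbb G$.

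Suppose instead that the server has idled. The completing job was present at $NP$, because a job arriving at $(N+1)P-\frac{29}4$ cannot finish in time. So the idling occurred before $NP$, and $v_N\le2$ by Step 2. But these victims finish by $(N+1)P-126+60+6$, even allowing for a tick. This is too early, a contradiction.

*Step 4: the next round's type.* Suppose a victim pause begins at a time $(N+1)P+y''$ in $I_{N+1}$. Then the queue is at position $y''\le0$ in round $N+1$. If $I_{N+1}$ is quiet, the guard caused the pause, so $y''=0$. Otherwise $I_N$ is quiet. Then $y''\ge y'\ge-B$ if round $N$ is paused, and $y''\ge-8$ if it is free. In each case round $N+1$ is paused.

Now suppose no victim pause begins in $I_{N+1}$. A victim present at $(N+1)P$ would have been present for more than 6 time units, so the server would be busy throughout that time. The guard preempted no victim, so just before $(N+1)P$ the server was either finishing a victim or serving a tick. Such a tick arrived in the last 6 time units without causing a pause, hence at a victim completion. Step 3 excludes both cases. So round $N+1$ is free, which completes the induction.

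By (4), the victim count drops by at least 1 every two rounds until the queue empties. After that the count is at most 2, and the queue empties in every quiet window. Every other job finishes within $2P$ of its arrival. Thus $Q(t)$ is bounded. ∎

**Proposition 4.5.** The queue performs an admissible run of the tick machine on input $i_0$. If the run halts, the queue is stable and empties infinitely often. Otherwise no victim ever completes, and $Q(t)$ grows linearly.

*Proof.* The first victim starts at $-\frac{29}4$, and the first tick preempts it at $19+\langle i_0\omega\rangle$. Round 0 has no guard. So from the start of the branch cells onward, the queue behaves as if it were at position $18+\langle i_0\omega\rangle$ in round 0. This position encodes $(1,0,i_0)$.

Apply Lemma 4.3 repeatedly. Each served tick produces bits $(z,h)$ for the current state and counter, and the next round applies the corresponding table entry. A round without a tick leads to no update. So the queue performs a run whose clock is the tick number. Lemma 4.3(b) gives (H1).

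Modulo $P$, ten consecutive tick arrivals cut the circle into arcs of length at most $P/10+2<F-X$. One of them therefore falls in $(P-F,P-X)$, and Lemma 4.3(c) gives (H2).

If the run halts, Lemma 4.4 applies. Otherwise every victim resume fails. ∎

## 5 The Complexity of Stability

We can now state our main results. Both concern periodic queues started empty, under the convention of Section 2.1.

**Theorem 5.1.** There is a periodic queue with parameters in $\mathbb Z[\sqrt2]$, two distinct periods, and original load below $1/4$, fully specified except for the offset of one class, such that the following problem is undecidable: given that offset in $\mathbb Z[\sqrt2]$, is the queue stable?

**Theorem 5.2.** Stability of periodic queues with integer parameters is PSPACE-complete. It remains so with a fixed number of classes, two distinct periods, and original load below $1/4$.

**Corollary 5.3.**

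(a) If a third period is allowed, both lower bounds hold for queues with $\rho<2/3$.

(b) In Theorem 5.1, no computable function of the offset bounds the length of the first busy period whenever that length is finite.

Part (a) says that the hard queues can all be chosen so that they would be stable under Poisson arrivals. Part (b) contrasts with [12], where the mean busy period is a mean effective size divided by $1-\rho$.

### 5.1 Proof of Main Results

Take $M=1$ in Section 4. The only periods are then $P$ and $\frac{21}{10}P+\omega$. The original load is at most $(F+2X+36)/P<1/4$.

For Theorem 5.1, use the machine of Lemma 3.2(a). Shift time by 8 and multiply all times by 4, which puts every parameter in $\mathbb Z[\sqrt2]$. Only the tick offset depends on $i_0$, and it is computable from $i_0$. By Proposition 4.5, a stability test would decide an undecidable language.

For hardness in Theorem 5.2, use the machine of Lemma 3.2(b). Shift time by 8 and multiply all times by $4K$. The parameters become integers that are computable in polynomial time. The number of classes depends only on the machine, which is fixed. Appendix A proves membership in PSPACE.

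For Corollary 5.3(a), take $M=2^X$. A branch cell has $\lambda_{<k}c_k\le(B/P)\cdot2B=1/5$. Every other non-victim class has $\lambda_{<k}c_k\le6/4$. These classes have no resume overhead, so together they contribute at most $\frac14\cdot\frac52=\frac58$ to (1). Since $X\ge36$, the victim contributes at most

$$
\frac{30}{2^XP}\left(1+\frac P4e^{X/4}\right)\le\frac{15e^{X/4}}{2^X}<\frac1{24}.
$$

For Corollary 5.3(b), Proposition 4.5 shows that the first busy period is finite exactly when the run halts. The queue can be simulated exactly up to any given time, so a computable bound would decide halting. ∎

## 6 Extension to Poisson Traffic with One Timer

We now change only one class of the model in [12].

**Theorem 6.1.** Consider queues with rational parameters, started empty, in which class 1 is periodic and all other classes are independent Poisson streams. It is NP-hard to distinguish between

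$$
\text{(i)}\ \ \liminf_{t\to\infty}\frac{\mathbb E[Q(t)]}t>0
\qquad\text{and}\qquad
\text{(ii)}\ \ \liminf_{t\to\infty}\frac1t\int_0^t\mathbb P[Q(u)=0]\,du\ge\frac12.
$$

This holds even if $\rho<1/4$, sizes are deterministic, resumes are zero, and all pauses are deterministic except one that is uniformly distributed.

The idea is that a pause triggered by the timer gathers a random batch of jobs. If the batch has exactly the right total size, the next timer interrupts a tiny job whose pause is enormous.

### 6.1 The Construction

Given positive integers $a_1,\dots,a_m\le A$, it is NP-hard to distinguish the following cases (cf. [8]).

- *Solvable:* $A$ is the sum of a subset of the $a_j$.
- *Unsolvable:* $A$ is not a nonnegative integer combination of the $a_j$.

To see this, take a subset-sum instance $(w_1,\dots,w_r;W)$ with $r\ge2$ [5], and let $Z=2r(1+W+\sum_jw_j)$. Use the $r$ pairs of numbers $Z^{r+1}+Z^j$ and $Z^{r+1}+Z^j+w_j$, with $A=rZ^{r+1}+\sum_{j=1}^rZ^j+W$. A combination equal to $A$ has at most $r$ terms, so it has no carries in base $Z$. It therefore uses exactly one number from each pair. By scaling, we may also assume that $100$ divides $A$.

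Define

$$
\kappa=\tfrac12\bigl(200(m+1)\bigr)^{-(m+1)},\quad H=\frac{40A}\kappa,\quad J=100H,\quad \varepsilon=J^{-3},\quad \Lambda=\frac1{20A},
$$

$$
c=\frac A{10}+\frac1J-\frac\varepsilon2,\qquad p=c+1+A+\frac\varepsilon2.
$$

All these numbers have polynomially many bits. The classes, from best to worst priority, are as follows.

| Classes | Arrivals | Size | Pause |
|---|---|---|---|
| timer | times $0,p,2p,\dots$ | $1$ | $0$ |
| items $j=1,\dots,m$ | Poisson, each of rate $\Lambda/(m+1)$ | $a_j$ | $0$ |
| detector | Poisson, rate $\Lambda/(m+1)$ | $\varepsilon$ | uniform on $[H,H+1]$ |
| victim | Poisson, rate $\Lambda$ | $2A$ | $c$ |

Call the non-victim jobs *urgent*, and call a preemption of a detector a *hit*. Urgent jobs have original load at most $0.06$, and victims have original load $0.1$. Also $c(1/p+\Lambda)\le0.11$. Substituting into (1) gives $\rho<1/4$.

Below, $O(1)$ denotes a quantity that is bounded as $t\to\infty$.

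### 6.2 Proof of Theorem 6.1

**Solvable instances satisfy (i).** Suppose a victim first enters service at time $t_0$, and let $\sigma$ be the next timer arrival. Consider the following event. The only urgent Poisson arrivals in $(t_0,\sigma+p]$ are one detector and one copy of each item in the solution, and all of them fall in $(\sigma,\sigma+c)$. Its conditional probability is at least

$$
e^{-2\Lambda p}\left(\frac{\Lambda c}{m+1}\right)^{m+1}\ge\kappa.
$$

On this event the timer preempts the victim at $\sigma$, because $2A>p$. The detector starts at $\sigma+c+1+A=\sigma+p-\varepsilon/2$, so it is hit.

Different victims give different hits, and hits are at least $H$ apart. The expected number of victims started by time $t$ is therefore at most

$$
\frac1\kappa\left(\frac{t+2p}H+1\right)=\frac{\Lambda t}2+O(1).
$$

Victims arrive at rate $\Lambda$, so (i) holds.

**Unsolvable instances satisfy (ii).** An *episode* starts when an urgent job arrives and finds no other urgent job. It ends when no urgent job remains. We bound the number of episodes containing a hit, and then the total number of hits.

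We use the following consequence of Wald's identity. Clearing $x$ units of work, together with the urgent jobs that arrive meanwhile, takes expected time at most $(x+1)/0.94\le2(x+1)$ if no further overhead occurs.

*First hits.* Consider an episode that starts at time $\tau$. Let $Y$ be the time until it ends or has its first hit. Let $D$ be the number of detectors arriving in $[\tau,\tau+Y]$. Given the past, $\mathbb E[Y]\le2p$ and $\mathbb E[D]\le2$. Call the episode *long* if $Y\ge(J-1)p$ or $D\ge J$. By Markov's inequality, this has conditional probability at most $5/J$.

First hits during $[0,t]$ are of three kinds. Each kind has expected count at most $t/J+O(1)$.

1. *The episode is long.* The expected number of episodes is at most $(1/p+\Lambda)t+1$, which gives the bound.

2. *An item causes the hit.* Detectors are served for expected time at most $\Lambda\varepsilon t$, so the expected count is at most $\Lambda^2\varepsilon t$.

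3. *The episode is not long, and the timer causes the hit at some time $\sigma$.* Between $\tau$ and $\sigma$ the server performs at most one victim pause, some whole timer and item jobs, and an amount $u\in(0,J^{-2})$ of detector service. So

   $$
   \sigma-\tau-u\in\mathbb Z\qquad\text{or}\qquad\sigma-\tau-c-u\in\mathbb Z, \tag{5}
   $$

   according to whether the pause is absent or present.

   Suppose $\tau$ is a timer arrival. Then $\sigma-\tau=jp$ with $1\le j<J-1$. Since $p\in\frac1J+\mathbb Z$, condition (5) forces $j=1$, $u=\varepsilon/2$, and a victim pause. The items served then have total size $p-c-1-\varepsilon/2=A$, which is impossible.

   So $\tau$ is a Poisson arrival for which (5) holds with some $u\in(0,J^{-2})$ and one of the next $J$ timer arrivals $\sigma$. Such times form a deterministic set, whose measure in each timer period is at most $2J(p+1)J^{-2}\le4p/J$. The expected number of urgent Poisson arrivals in this set is at most $4\Lambda t/J+O(1)$.

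*All hits.* Let $\zeta=1/(8J)$. After a hit at time $\sigma$, let $\sigma'$ be the time at which the detector reenters service. Call the hit *lucky* if no timer or item arrives in $(\sigma',\sigma'+\zeta]$.

Condition on the past at $\sigma$. The difference $\sigma'-\sigma$ is the pause plus an integer, so it is uniform modulo 1. Its mean is at most $2(H+A+2)\le Jp/8$. The hit can fail to be lucky in three ways:

- $\sigma'>\sigma+Jp$, which has probability at most $1/8$.
- $\sigma'$ lies within $\zeta$ before one of the next $J+1$ timer arrivals, which has probability at most $(J+1)\zeta\le1/4$.
- An item arrives in $(\sigma',\sigma'+\zeta]$, which has probability at most $\Lambda\zeta\le1/8$.

So each hit is lucky with conditional probability at least $1/2$.

Between a lucky hit and the next hit, either detectors receive $\zeta$ units of service or the episode ends. The number of lucky hits by time $t$ is thus at most the detector work that has arrived divided by $\zeta$, plus the number of first hits, plus 1. It follows that

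$$
\mathbb E[\text{hits by time }t]\le2\left(\frac{\Lambda\varepsilon t}\zeta+\frac{3t}J\right)+O(1)\le\frac{8t}J+O(1).
$$

Detector pauses therefore take expected time at most $8(H+1)t/J+O(1)\le0.1t+O(1)$. Each urgent arrival causes at most one victim pause, so victim pauses take expected time at most $0.11t+O(1)$. Service takes expected time at most $0.16t+O(1)$. The queue is empty for the remaining time, which proves (ii). ∎

## 7 Conclusion

Under Poisson arrivals, stability of priority scheduling with overhead is governed by the sum (1). We have shown that no computable criterion covers all renewal arrivals with specified first arrival times. Unless P = NP, no efficient criterion covers even Poisson traffic with a single timer. A general theory of overhead must therefore restrict the arrival processes, and not only their rates.

Our undecidability result needs exact irrational parameters and a specified start. It does not settle the case of independent random offsets, or of interarrival distributions with densities. We also leave open the complexity of periodic queues in which all classes share one period.

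## References

[1] S. Asmussen and P. W. Glynn. On preemptive-repeat LIFO queues. *Queueing Systems* 87, 2017.

[2] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research* 27, 272–293, 2002.

[3] D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability* 19, 2008–2037, 2009.

[4] J. Goossens and D. Masson. Simulation intervals for uniprocessor real-time schedulers with preemption delay. *RTNS*, 36–45, 2022.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[6] J. Y.-T. Leung and J. Whitehead. On the complexity of fixed-priority scheduling of periodic, real-time tasks. *Performance Evaluation* 2, 1982.

[7] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58, 1962.

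[8] G. S. Lueker. Two NP-complete problems in nonnegative integer programming. Technical report, Princeton University, 1975.

[9] J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. *HSCC*, 2000.

[10] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[11] J. Ni and V. Tripathi. Queuing for inference: Dynamic memory footprints and costly preemption. arXiv:2610.33923, 2026.

[12] S. Ramakrishna, E. Peng, and Z. Scully. Priority scheduling in the M/G/1 with preemption overhead. arXiv:2605.01522, 2026.

[13] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

## Appendix A: Deferred Proof of Membership in PSPACE

Consider a periodic queue with integer parameters, so that all events occur at integer times. We show that a stable queue holds at most exponentially many jobs.

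Let $\Pi$ be the least common multiple of the periods, and let $\varphi$ be the largest offset. The *phase* of time $t$ is $t$ if $t<\varphi$, and $\varphi+((t-\varphi)\bmod\Pi)$ otherwise. The phase determines all future arrivals. Let

$$
\Gamma=2(\varphi+\Pi)\max_ks_k+\max_k(c_k+d_k)+1,
$$

a number with polynomially many bits.

**Lemma A.1.** If the queue is stable, no class ever has more than $(5\Gamma^3)^n$ jobs.

*Proof.* A *$k$-stretch* is a maximal interval that the server spends on service or overhead of classes $1,\dots,k$. Let $L_k$ be the supremum of their lengths, with $L_0=0$, and put $G_k=L_{k-1}+\Gamma$. We show by induction that class $k$ never has more than $3\Gamma G_k$ jobs, and that $L_k\le4\Gamma^3G_k$ if $k<n$.

Outside $k$-stretches, a class $k$ job waits for at most one resume and one pause of a worse class. So class $k$ has at most $\Gamma$ jobs outside stretches and at the start of each.

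An *epoch* is a time at which the server begins one unit of class $k$ service, or a class $k$ resume of positive length. No better-priority job is present at an epoch. The *type* of an epoch consists of its phase, the remaining size of the first class $k$ job, and whether service or a resume begins. There are at most $\Gamma$ types. Provided class $k$ does not run out, the type determines the schedule up to the next epoch, as well as that epoch's type.

The epochs cut a $k$-stretch into pieces of length at most $G_k$. This is because each piece contains at most one unit of service or one resume, one pause, and one $(k-1)$-stretch. During the first $(\Gamma+1)G_k$ time units of the stretch, class $k$ has at most $\Gamma+(\Gamma+1)G_k\le3\Gamma G_k$ jobs.

If the stretch lasts longer, two of its first $\Gamma+1$ epochs have the same type. The schedule between them then repeats until the stretch ends. Suppose each repetition has $a$ class $k$ arrivals and $f\le\Gamma$ class $k$ completions.

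- If $a\ge f$, class $k$ never runs out and the stretch is infinite. Stability then forces $k=n$ and $a=f$, so the bound on the count persists.
- If $a<f$, each repetition lasts $ap_k\le\Gamma^2$ and reduces the count. The bound on the count persists, and the stretch lasts at most $(\Gamma+1)G_k+3\Gamma G_k\cdot\Gamma^2\le4\Gamma^3G_k$.

This completes the induction. The lemma follows from $G_1=\Gamma$ and $G_{k+1}\le5\Gamma^3G_k$. ∎

The state of the queue consists of the phase, the number of jobs in each class, the remaining size and paused status of each class's first job, and the server's current activity with its remaining duration. States that obey the bound of Lemma A.1 can be written with a polynomial number $\nu$ of bits.

Simulate $2^\nu+1$ time units, storing only the current state and a step count. If the bound is ever exceeded, the queue is unstable by Lemma A.1. Otherwise some state repeats, and the queue is stable. This uses polynomial space and completes the proof of Theorem 5.2. ∎
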